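# Wireless Network Scheduling with Real Propagation Delays: Rate Region and Approximation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propagation delays can enlarge the scheduling rate region of a wireless network. For integer delays, Yang, Ma and Liu showed that this region is the polytope generated by the cycles of a finite scheduling graph. We extend their characterization, with an explicit error term, to arbitrary real delays and all measurable schedules, for every hypergraph collision model. Let $L$ be the number of links, and let $g(w)$ be the least size of an integer circulation in the collision graph whose total delay is nonzero and smaller than $w$ in absolute value. For all small $\omega$, one scheduling graph determines the rate region within a factor $1-O(L/g(4\omega))$ and supplies schedules whose transmissions last at least $\omega$. The error tends to zero with $\omega$, and is eventually zero when the cycle delays are commensurable. For every delay group, some network matches the resulting bound on the rate loss, up to a constant factor in $\omega$ and a factor depending on the rank of the group. We also show that a prescribed accuracy needs only a blocklength independent of the delays. Exact finite characterizations do not extend: any two incommensurable delays yield a binary network whose rate region is not a polytope, and they make the exact sum-rate problem undecidable.

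## I. Introduction

A signal sent over a wireless medium reaches different receivers at different times. A scheduler that knows these times can arrange for interference to arrive while a receiver is idle. The graphical theory of such scheduling assumes that all delays are multiples of one timeslot. Physical delays are proportional to Euclidean distances, which are usually incommensurable. This paper removes the assumption and determines what is lost in doing so.

### A. Background and Related Results

Cadambe and Jafar [4] observed that every user can transmit half of the time if direct delays are even and cross delays are odd. Grokop, Tse and Yates [5] formulated scheduling with integer delays as an independent set problem on a time-indexed graph, and constructed large independent sets for random delays. Shen and Høst-Madsen [6] tuned the bandwidth so that real delays become nearly aligned. These works concern interference channels.

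The whole rate region of a general network was characterized by Yang, Ma and Liu [1]. Their main theorem assumes integer delays. It identifies the region with the convex hull of the rate vectors of the cycles of a *scheduling graph*, whose blocklength is proportional to the largest delay. Liu, Yang and Li [3] used these graphs to solve multiflow problems, again for integer delays.

The closest work on real delays is by Fan, Liu and Yang [2]. Our account of it rests on its abstract and on the description in [1]. They study unslotted schedules whose active intervals have a prescribed minimum length. They prove continuity properties in the delays, reduce rational delays to slotted scheduling, and approximate irrational delays by Dirichlet's theorem. A continuity argument controls schedules whose active intervals are long compared with the rounding error. It cannot control the unrestricted rate region, which is discontinuous in the delays (Example 1).

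Two related phenomena are known in other fields. The largest measure of a subset of the circle that avoids given differences is determined by the integer relations among those differences [7], [8]. Also, the marginals of translation-invariant measures on $\mathbb Z^2$ need not form a polytope, and exact optimization over them is undecidable [9], [10].

### B. Main Contributions

Let $\mathcal R$ be the rate region of a network with $L$ links and real delays. Let $\mathcal R_\omega$ be the part achievable when every transmission lasts at least $\omega$. The function $g$ of the abstract is defined formally in (1), and $g(w)\to\infty$ as $w\to0$.

Our main result is Theorem 2. Put $\epsilon=L/g(4\omega)$ and suppose $\epsilon\le1/6$. Then there is a scheduling graph, with timeslot between $4\omega/3$ and $4\omega$, whose cycle polytope $\mathcal P$ satisfies
$$
(1-\epsilon)\mathcal P\subset\mathcal R_\omega\subset\mathcal R,
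\qquad
(1-6\epsilon)\mathcal R\subset\mathcal P .
$$
No arithmetic condition is imposed on the delays, and the last inclusion is a converse against all measurable schedules. Integer delays, and the rational delays of [2], fall under the case $\epsilon=0$. The proof uses the theorem of [1] as an ingredient.

We deduce that $\mathcal R$ depends on the delays only through the set of circulations of zero delay (Theorem 3). This gives an exact formula for $\mathcal R$ as the closure of a union of cycle polytopes. It also shows that the blocklength needed for a given accuracy is bounded in terms of the collision model alone (Theorem 4). For integer delays, this removes the dependence on the largest delay in [1], at the price of an arbitrarily small error.

Two further results show that the main theorem cannot be substantially strengthened.

- For every nonzero delay group, some binary network loses a fraction at least $1/(4L\,g(\omega/2))$ of its rate region (Theorem 5). For almost every node placement, we also obtain a power-law bound on the loss. Its exponent is exact for connected, nonbipartite binary networks with node-disjoint links and cycle rank at least two (Theorem 6).
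- Any two incommensurable delays can produce a rate region that is not a polytope. For one fixed collision model, this happens for almost every node placement (Theorem 7).

### C. Paper Organization

Sec. II presents the model and recalls the theorem of [1]. Sec. III proves the characterization for real delays. Sec. IV studies the tightness of the rate loss, and Sec. V constructs rate regions that are not polytopes. Sec. VI concludes.

## II. Network Model and Circulations

Throughout, $\|\cdot\|$ is the maximum norm, $\succcurlyeq$ is the componentwise order, $\mathbf 1$ is an all-one vector, and $\mathbf e_i$ is a unit vector.

### A. Real-Delay Network Model

We use the link-wise model of [1] with real entries. There is a set $\mathcal L$ of $L$ links. Each link $l$ has a *collision set* $\mathcal I(l)$, which is a family of nonempty subsets of $\mathcal L\setminus\{l\}$. The *collision profile* $\mathcal I$ is *binary* if all these subsets are singletons.

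A pair $(l,l')$ is an *arc* if $l'$ belongs to some $\theta\in\mathcal I(l)$. The links and the arc set $\mathcal A$ form the *collision graph*. Let $m=|\mathcal A|\ge1$, and let $\Delta$ be the largest number of arcs leaving a link. Thus $\sqrt m<L$ and $\Delta<L$. A *delay matrix* is a vector $D\in\mathbb R^{\mathcal A}$. The profile is usually fixed and omitted from the notation.

**Definition 1 (Schedule).** A *schedule* is a measurable map $S:\mathcal L\times\mathbb R\to\{0,1\}$. It is *collision-free* if there are no $l$, $t$ and $\theta\in\mathcal I(l)$ such that
$$
S(l,t)=1\quad\text{and}\quad S(l',t+D(l,l'))=1\ \text{ for all }l'\in\theta .
$$
Its *rate vector* is given by $R_S(l)=\lim_{U\to\infty}U^{-1}\int_0^US(l,t)\,dt$, when these limits exist. It is an *$\omega$-schedule* if the active set of each link is a union of intervals of length at least $\omega$.

**Definition 2 (Rate region and loss).** The *rate region* $\mathcal R(D)$ consists of the nonnegative vectors $R$ such that, for every $\varepsilon>0$, some collision-free schedule has $R_S\succcurlyeq R-\varepsilon\mathbf 1$. Allowing only $\omega$-schedules defines $\mathcal R_\omega(D)$. The *loss* $\lambda(\omega)$ is the least $\lambda\in[0,1]$ with $(1-\lambda)\mathcal R(D)\subset\mathcal R_\omega(D)$.

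Both regions are compact and closed downward in the nonnegative orthant. A *vertex assignment* $b\in\mathbb R^{\mathcal L}$ replaces $D(l,l')$ by $D(l,l')+b_l-b_{l'}$. It changes neither region, since $S(l,t)$ can be replaced by $S(l,t+b_l)$.

### B. Circulations and Resonances

For $x\in\mathbb Z^{\mathcal A}$, let $\partial x=\sum_{a=(l,l')}x_a(\mathbf e_{l'}-\mathbf e_l)$. A *circulation* is a vector $z\in\mathbb Z^{\mathcal A}$ with $\partial z=0$. Its *size* is $\|z\|$ and its *delay* is $D\cdot z$. The circulations form a lattice $\mathcal Z$, whose rank $c$ is the *cycle rank*.

Walks may traverse arcs in either direction, and a backward step counts with a minus sign. Thus every closed walk defines a circulation. Connectivity and bipartiteness also ignore directions.

A circulation of delay zero is a *resonance*. The resonances form a lattice $\mathcal Z_0(D)$. The *delay group* is $\Gamma=\{D\cdot z:z\in\mathcal Z\}$, and the cycle delays are *commensurable* if $\Gamma$ is cyclic. For $w>0$, define
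$$
g(w)=\min\{\|z\|:\ z\in\mathcal Z,\ 0<|D\cdot z|<w\},\qquad \min\emptyset=\infty. \tag{1}
$$
There are finitely many circulations of each size, so $g(w)\to\infty$ as $w\to0$. If $\Gamma$ is cyclic, then $g(w)=\infty$ for all small $w$.

**Example 1.** Let the collision graph of a binary network be a directed triangle of total delay $\gamma$. If $\gamma=0$, a vertex assignment makes all delays zero, and the maximum sum rate is $1$. If $\gamma\ne0$, a vertex assignment makes all delays $\gamma/3$. All links can then use every second slot of length $|\gamma|/3$, which gives sum rate $3/2$. Hence $\mathcal R(D)$ is discontinuous in $D$.

### C. Scheduling Graphs for Integer Delays

Let $\hat D\in\mathbb Z^{\mathcal A}$. *Slotted* schedules are defined as above with time set $\mathbb Z$. Fix integers $1\le Q\le T$.

The vertices of the scheduling graph are the $L\times T$ blocks that occur in collision-free slotted schedules. An edge joins two blocks if they occur in one such schedule, the second starting $Q$ slots after the first. The rate vector of a cycle is the average of the first $Q$ columns of its blocks.

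**Theorem 1 (Yang, Ma and Liu [1]).** *If $T\ge2\|\hat D\|$, then the rate region of collision-free slotted schedules is the convex hull of the rate vectors of the cycles of the scheduling graph.*

We denote this polytope by $\mathcal P(\hat D)$.

## III. Scheduling Graphs and Rate Region

We first choose a timeslot for which the delays are nearly integers. We then convert schedules in both directions.

**Definition 3 (Rounding).** A vector $\hat D\in\mathbb Z^{\mathcal A}$ is a *rounding* of $D$ with *timeslot* $\tau>0$ and *error at most $\delta$* if, for some $b\in[0,1)^{\mathcal L}$, the vector
$$
\eta(l,l')=D(l,l')/\tau+b_l-b_{l'}-\hat D(l,l')
$$
satisfies $\|\eta\|\le\delta$.

For a rounding and any circulation $z$,
$$
D\cdot z=\tau(\hat D\cdot z+\eta\cdot z). \tag{2}
$$

### A. Choice of the Timeslot

**Lemma 1.** *Let $w>0$, and let $n$ be an integer with $2\le n\le g(w)$. Then $D$ has a rounding with timeslot $\tau\in[w/3,w]$ and error at most $\sqrt m/n$.*

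*Remark 1.* The proof follows the trigonometric method used for quantitative versions of Kronecker's theorem [11], [12]. Here the delays may satisfy exact integer relations. These cause no difficulty because all the Fourier coefficients involved are nonnegative.

*Proof.* Write $e(x)=\exp(2\pi ix)$. For $\xi\in\mathbb R$, $b\in[0,1)^{\mathcal L}$ and an arc $a=(l,l')$, put $y_a=\xi D_a+b_l-b_{l'}$. We construct a distribution of $(\xi,b)$ under which $\xi$ is near $2/w$ and every $y_a$ is near an integer.

Let $u(x)=\cos(\pi x/w)$ for $|x|\le w/2$, and $u(x)=0$ otherwise. Define
$$
\psi_0(\xi)=\Big|\int u(x)\,e\big((\xi-2/w)x\big)\,dx\Big|^2,\qquad
\psi_1(\xi)=(\xi-2/w)^2\psi_0(\xi).
$$
Integration by parts shows that $\psi_1$ is given by the formula for $\psi_0$ with $u'/(2\pi)$ in place of $u$. By Plancherel's theorem, both functions are integrable and $\int\psi_1=(4w^2)^{-1}\int\psi_0$.

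Moreover, $\int\psi_j(\xi)e(\xi s)\,d\xi=0$ for $|s|\ge w$. Indeed, up to a unimodular factor, this integral is an autocorrelation at lag $s$ of a function supported on an interval of length $w$.

For a trigonometric polynomial $H(y)=\sum_{\|z\|<n}h_z\,e(z\cdot y)$, let $\Lambda(H)$ be the sum of the coefficients $h_z$ with $z\in\mathcal Z_0(D)$. Then
$$
\iint\psi_j(\xi)H(y)\,db\,d\xi=\Lambda(H)\int\psi_j,\qquad j=0,1. \tag{3}
$$
To see this, note that $z\cdot y=\xi D\cdot z-b\cdot\partial z$. Integration over $b$ removes every $z$ that is not a circulation. Integration over $\xi$ removes every circulation with $|D\cdot z|\ge w$. The remaining circulations are resonances, since $\|z\|<g(w)$.

Now let
$$
V(x)=\sum_{k=1}^{n-1}\sin(\pi k/n)\,e(kx),\qquad W(y)=\prod_{a\in\mathcal A}|V(y_a)|^2 .
$$
The coefficients of $W$ are nonnegative and its constant term is positive, so $\Lambda(W)>0$. Comparing coefficients gives
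$$
\big(\cos2\pi x-\cos(\pi/n)\big)V(x)=\tfrac12\sin(\pi/n)\,\big(1+e(nx)\big).
$$
Hence $(\cos2\pi y_a-\cos(\pi/n))W(y)$ has nonnegative coefficients, and all its frequencies have norm less than $n$.

Draw $(\xi,b)$ with density proportional to $\psi_0(\xi)W(y)$. By (3),
$$
\mathbb E(\xi-2/w)^2=\frac1{4w^2},\qquad \mathbb E\cos2\pi y_a\ge\cos(\pi/n).
$$
The first relation shows that $\xi\in[1/w,3/w]$ with probability at least $3/4$. The second gives $\mathbb E\sin^2\pi y_a\le\pi^2/(4n^2)$. So some outcome has
$$
\xi\in[1/w,3/w]\quad\text{and}\quad\sum_a\sin^2\pi y_a\le\frac{\pi^2m}{3n^2}.
$$
Take $\tau=1/\xi$, and let $\hat D_a$ be an integer nearest to $y_a$. Since $4\eta_a^2\le\sin^2\pi y_a$ and $\pi^2<12$, we obtain $\sum_a\eta_a^2\le m/n^2$. ∎

### B. Conversion of Schedules

A slotted schedule becomes a schedule for $D$ after the usual guard interval is inserted in each slot.

**Lemma 2.** *If $\hat D$ is a rounding of $D$ with timeslot $\tau$ and error at most $\delta<1$, then $(1-\delta)\mathcal P(\hat D)\subset\mathcal R_{(1-\delta)\tau}(D)$.*

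*Proof.* Let $\hat S$ be a collision-free slotted schedule for $\hat D$. Whenever $\hat S(l,k)=1$, activate $l$ at the times $t=\tau(k+b_l+s)$ with $0\le s<1-\delta$. For such $t$ and an arc $a=(l,l')$,
$$
t+D_a=\tau\big(k+\hat D_a+b_{l'}+s+\eta_a\big),\qquad s+\eta_a\in[-\delta,1).
$$
Thus $l'$ can be active at time $t+D_a$ only if $\hat S(l',k+\hat D_a)=1$. The new schedule is therefore collision-free, and its rate vector is $(1-\delta)R_{\hat S}$. ∎

The opposite conversion is harder, because a measurable schedule may vary on a scale much finer than the rounding error.

**Lemma 3.** *Let $\hat D\in\mathbb Z^{\mathcal A}$, let $\eta\in\mathbb R^{\mathcal A}$ satisfy $\|\eta\|\le\delta<1/2$, and let $n\ge2$ be an integer. Suppose that every circulation $z$ with*
$$
\|z\|<n,\qquad \hat D\cdot z=0,\qquad |\eta\cdot z|<1
$$
*satisfies $D\cdot z=0$. Then $\kappa\,\mathcal R(D)\subset\mathcal P(\hat D)$, where*
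$$
\kappa=\Big(\frac{n-1}{n+1}\Big)^{\Delta}\frac{1-2\delta}{1+2\delta}\ \ge\ 1-\frac{2\Delta}{n}-4\delta .
$$

*Remark 2.* We cover the pairs (link, slot) by random patches. Inside a patch, each pair is assigned a real time in such a way that slotted delays correspond exactly to real delays. Pairs at a patch boundary are switched off. Assigning each point to the first random set that contains it is a standard partitioning device; see [13].

*Proof.* *Step 1: the patch.* Let $G=\mathbb Z^{\mathcal L}\times\mathbb Z\times\mathbb R$, with $\mu$ the product of counting and Lebesgue measures. Define a homomorphism $\Phi:\mathbb Z^{\mathcal A}\times\mathbb R\to G$ and a map $\iota:\mathcal L\times\mathbb Z\to G$ by
$$
\Phi(x,r)=(\partial x,\ \hat D\cdot x,\ r-\eta\cdot x),\qquad \iota(l,t)=(\mathbf e_l,t,0).
$$
For an arc $a=(l,l')$, put $\gamma_a=\Phi(\mathbf e_a,\eta_a)$. Then $\iota(l',t+\hat D_a)=\iota(l,t)+\gamma_a$.

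Let $F$ be the image under $\Phi$ of the box $\{0,\dots,n-1\}^{\mathcal A}\times[0,1)$. If two points $(x,r)$ and $(x',r')$ of the box have the same image, then $x-x'$ is a circulation meeting the three conditions of the lemma. Hence $D\cdot x=D\cdot x'$. So
$$
\varphi(\Phi(x,r))=D\cdot x,\qquad (x,r)\text{ in the box},
$$
defines a function $\varphi:F\to\mathbb R$ with finitely many values.

For each link $l$, define two more images by modifying the box.

- For $F_l^-$, take $0\le x_a\le n-2$ on the arcs leaving $l$, and $r\in[\delta,1-\delta)$.
- For $F_l^+$, take $-1\le x_a\le n-1$ on the arcs leaving $l$, and $r\in[-\delta,1+\delta)$.

Then $F_l^-\subset F\subset F_l^+$. For every arc $a$ leaving $l$,
$$
F_l^-+\gamma_a\subset F,\qquad F-\gamma_a\subset F_l^+,\qquad
\varphi(y+\gamma_a)=\varphi(y)+D_a\quad(y\in F_l^-). \tag{4}
$$

*Step 2: the boundary is small.* We claim that $\mu(F_l^-)/\mu(F_l^+)\ge\kappa$.

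For $Y\subset G$ of finite measure and $\gamma\in G$, put $Y_j=Y+\{0,\gamma,\dots,(j-1)\gamma\}$ and $Y_0=\emptyset$. By translation invariance,
$$
\mu(Y_{j+1})-\mu(Y_j)=\mu\Big(Y\setminus\bigcup_{i=1}^j(Y-i\gamma)\Big).
$$
This is nonincreasing in $j$, and hence so is $\mu(Y_j)/j$.

Next let $Y$ be finite. Adding an interval of length $s$ in the last coordinate gives a set of measure $\sum_{y\in Y}\min\{s,s_y\}$. Here $s_y\in(0,\infty]$ is the distance from $y$ to the next point of $Y$ on the same line. This measure divided by $s$ is nonincreasing in $s$.

Each of $F_l^\pm$ is a sum of arithmetic progressions and one interval. Up to translation, we pass from $F_l^+$ to $F_l^-$ by shortening at most $\Delta$ progressions from $n+1$ to $n-1$ terms, and the interval from length $1+2\delta$ to $1-2\delta$. Making these changes one at a time proves the claim.

*Step 3: a random slotted schedule.* Let $S$ be a collision-free schedule for $D$ that has a rate vector. Let $\Omega=\mathcal L\times\{0,\dots,M-1\}$. Draw $v_1,v_2,\dots$ independently and uniformly from the set $\bigcup_{(l,t)\in\Omega}(\iota(l,t)-F_l^+)$, which has finite positive measure. Independently, draw $s$ uniformly from $[0,U]$.

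For $(l,t)\in\Omega$, let $i(l,t)$ be the first index $i$ with $\iota(l,t)-v_i\in F$. It exists almost surely. Call $(l,t)$ *interior* if the first of the points $\iota(l,t)-v_i$ that lies in $F_l^+$ also lies in $F_l^-$. This event has probability $p_l=\mu(F_l^-)/\mu(F_l^+)\ge\kappa$. For interior pairs, set
$$
\hat S(l,t)=S\big(l,\ s+\varphi(\iota(l,t)-v_{i(l,t)})\big),
$$
and set $\hat S=0$ everywhere else.

Suppose that $(l,t)$ is interior, $a=(l,l')$ is an arc, and $(l',t+\hat D_a)\in\Omega$. The two inclusions in (4) show that $i(l',t+\hat D_a)=i(l,t)$. By the identity in (4), the real times assigned to the two pairs differ by exactly $D_a$. A collision in $\hat S$ would therefore be a collision in $S$. Hence $\hat S$ is collision-free.

Append $\|\hat D\|$ zero columns to these $M$ columns and repeat periodically. The result is collision-free, so its rate vector lies in $\mathcal P(\hat D)$. By convexity, so does its expected rate vector.

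Since $\varphi$ is bounded, the $l$-th entry of this expectation tends to $\frac{M}{M+\|\hat D\|}\,p_lR_S(l)$ as $U\to\infty$. Now let $M\to\infty$. As $\mathcal P(\hat D)$ is closed and closed downward, it contains $\kappa R_S$, and hence all of $\kappa\mathcal R(D)$. ∎

### C. The Rate Region for Real Delays

**Theorem 2.** *Consider any collision profile and any $D\in\mathbb R^{\mathcal A}$. Let $\omega>0$ satisfy $g(4\omega)\ge6L$, and put $\epsilon=L/g(4\omega)$. Then $D$ has a rounding $\hat D$ with timeslot $\tau\in[4\omega/3,4\omega]$ and error at most $\epsilon$ such that*
$$
(1-\epsilon)\mathcal P(\hat D)\subset\mathcal R_\omega(D)\subset\mathcal R(D),
\qquad
(1-6\epsilon)\mathcal R(D)\subset\mathcal P(\hat D). \tag{5}
$$
*Consequently, for every $\omega>0$,*
$$
\lambda(\omega)\le\frac{7L}{g(4\omega)}. \tag{6}
$$
*If the cycle delays are commensurable, then $\mathcal R(D)=\mathcal R_\omega(D)=\mathcal P(\hat D)$ for all sufficiently small $\omega$.*

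*Proof.* First suppose that $n=g(4\omega)$ is finite. Lemma 1 with $w=4\omega$ gives a rounding with the stated timeslot and error at most $\sqrt m/n\le\epsilon$. Since $(1-\epsilon)\tau\ge\frac56\cdot\frac43\omega>\omega$, Lemma 2 gives the first inclusion in (5).

Let $z$ be a circulation with $\|z\|<n$, $\hat D\cdot z=0$ and $|\eta\cdot z|<1$. By (2), $|D\cdot z|<\tau\le4\omega$. By (1), $D\cdot z=0$. Thus Lemma 3 applies with $\delta=\epsilon$. Since $2\Delta/n+4\epsilon\le6\epsilon$, it gives the last inclusion in (5).

Now suppose that $g(4\omega)=\infty$. Then $\Gamma=\gamma\mathbb Z$ with $\gamma=0$ or $\gamma\ge4\omega$. Choose $\tau\in[2\omega,4\omega]$ with $\gamma\in\tau\mathbb Z$. Choose $b$ so that $D(l,l')/\tau+b_l-b_{l'}$ vanishes on a spanning forest. On every other arc this expression is the delay of a circulation divided by $\tau$, and hence an integer. Reducing $b$ modulo $1$ gives a rounding with error zero. Lemma 2, and Lemma 3 with $n\to\infty$, now give (5) with $\epsilon=0$.

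The bound (6) follows from (5) if $g(4\omega)\ge6L$, and is trivial otherwise. The last assertion is the case $\epsilon=0$. ∎

The rounding satisfies $\|\hat D\|\le\|D\|/\omega+2$, which bounds the blocklength needed in Theorem 1. An integer matrix is its own rounding with error zero. The same proof therefore gives
$$
\mathcal R(\hat D)=\mathcal P(\hat D)\qquad(\hat D\in\mathbb Z^{\mathcal A}). \tag{7}
$$

### D. Simplification by Resonances

Although the rate region is discontinuous in the delays, it changes little as long as the small resonances are preserved.

**Theorem 3.** *Let $D,D'\in\mathbb R^{\mathcal A}$, and let $n\ge2\Delta$ be an integer. If every resonance of $D'$ of size less than $n$ is a resonance of $D$, then*
$$
(1-2\Delta/n)\,\mathcal R(D)\subset\mathcal R(D').
$$
*In particular, $\mathcal Z_0(D')\subset\mathcal Z_0(D)$ implies $\mathcal R(D)\subset\mathcal R(D')$. Thus the collision profile and the resonance lattice determine the rate region.*

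*Proof.* Apply Theorem 2 to $D'$, with $g$ now referring to $D'$. Take $\omega$ so small that also $g(4\omega)\ge n$ and $\epsilon mn<1$. Let $\hat D$ be the resulting rounding of $D'$.

If $z$ is a circulation with $\|z\|<n$ and $\hat D\cdot z=0$, then (2) gives $|D'\cdot z|\le\tau\epsilon mn<4\omega$. Hence $D'\cdot z=0$, and so $D\cdot z=0$. Lemma 3, applied to $D$ and $\hat D$ with $\eta=0$ and $\delta=0$, gives $(1-2\Delta/n)\mathcal R(D)\subset\mathcal P(\hat D)$.

By (5), $(1-\epsilon)\mathcal P(\hat D)\subset\mathcal R(D')$. Letting $\omega\to0$ proves the first assertion. Letting $n\to\infty$ proves the second. ∎

The qualitative part of Theorem 3 is the analogue for networks of the transference results in [7], [8]. The quantitative part yields scheduling graphs of bounded blocklength.

**Theorem 4.** *For every $D\in\mathbb R^{\mathcal A}$ and every integer $n\ge2\Delta$, there is $\hat D\in\mathbb Z^{\mathcal A}$ with $\|\hat D\|\le c!\,n^{c-1}$ such that*
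$$
(1-2\Delta/n)\,\mathcal R(D)\subset\mathcal P(\hat D),\qquad
(1-2\Delta/n)\,\mathcal P(\hat D)\subset\mathcal R(D). \tag{8}
$$
*Moreover,*
$$
\mathcal R(D)=\operatorname{closure}\ \bigcup\big\{\mathcal P(\hat D):\ \hat D\in\mathbb Z^{\mathcal A},\ \mathcal Z_0(\hat D)\supset\mathcal Z_0(D)\big\}. \tag{9}
$$

*Remark 3.* The idea of replacing a vector by a small integer vector with the same signs on small integer combinations is familiar from Frank and Tardos [14].

*Proof.* Consider the following linear system in $x\in\mathbb R^{\mathcal A}$. For each circulation $z$ with $\|z\|<n$, require $x\cdot z=0$ if $D\cdot z=0$, and $x\cdot z\ge1$ if $D\cdot z>0$. A large multiple of $D$ is a solution. Every solution has the same resonances of size less than $n$ as $D$.

A minimal face of this polyhedron is an affine space $\{x:Bx=h\}$. Here $B$ has $r\le c$ linearly independent rows, each a circulation of size less than $n$, and $h\in\{0,1\}^r$. If $r=0$, take $\hat D=0$.

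Otherwise, choose a nonsingular $r\times r$ submatrix $B_0$ of $B$, set the other variables to zero, and solve. Multiplying this solution by $|\det B_0|\ge1$ gives another solution $\hat D$ of the system. By Cramer's rule, $\hat D$ is integral and $\|\hat D\|\le r!\,n^{r-1}$. Theorem 3 in both directions, together with (7), gives (8).

Every polytope in (9) lies in $\mathcal R(D)$ by Theorem 3 and (7). For large $n$, the resonances of size less than $n$ generate $\mathcal Z_0(D)$. The matrix $\hat D$ just constructed then occurs in (9). Letting $n\to\infty$ in (8) completes the proof. ∎

For a fixed profile and accuracy, the delays enter this construction only through the signs of at most $(2n)^m$ numbers $D\cdot z$. The size of the scheduling graph is bounded independently of $D$.

## IV. Tightness of the Rate Loss

### A. Odd Closed Walks

In a binary network with all delays equal to $1$, every link can be active in all even slots, as in [4]. By Theorem 3, for a binary profile,
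$$
\mathcal Z_0(D)=\{0\}\quad\Longrightarrow\quad\tfrac12\mathbf 1\in\mathcal R(D). \tag{10}
$$
An odd closed walk of small delay prevents $\omega$-schedules from reaching this point.

**Lemma 4.** *Suppose that a binary network has $\frac12\mathbf 1\in\mathcal R(D)$ and a closed walk of odd length $k$ whose delay $\gamma$ satisfies $|\gamma|\le\omega/2$. Then $\lambda(\omega)\ge1/(2k)$.*

*Proof.* Let the walk visit $l_0,\dots,l_k=l_0$, with accumulated delays $t_0=0,\dots,t_k=\gamma$. For a collision-free $\omega$-schedule $S$ with a rate vector, put $f_i(t)=S(l_i,t+t_i)$. Then $f_i+f_{i+1}\le1$, and hence
$$
\sum_{i=0}^{k-1}f_i\le\frac{k-1}2+f_0(1-f_k).
$$
Indeed, if $f_k=1$, then $f_{k-1}=0$ and we group $f_0,\dots,f_{k-2}$ in consecutive pairs. If $f_k=0$, we group $f_1,\dots,f_{k-1}$ instead.

Each maximal active interval of $l_0$ has length at least $\omega$. The part of it on which $f_k=0$ has measure at most $|\gamma|\le\omega/2$. Averaging over time gives
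$$
\tfrac12R_S(l_0)+\sum_{i=1}^{k-1}R_S(l_i)\le\frac{k-1}2 .
$$
This inequality extends to $\mathcal R_\omega(D)$. Applying it to $\frac12(1-\lambda(\omega))\mathbf 1$ gives $\lambda(\omega)\ge1/(2k-1)$. ∎

**Theorem 5.** *Let $\Gamma\subset\mathbb R$ be a finitely generated group of rank $\rho\ge1$. There is a binary network with $L=\rho(\rho+2)$ links and delay group $\Gamma$ such that, for every $\omega>0$,*
$$
\frac1{4L\,g(\omega/2)}\le\lambda(\omega)\le\frac{7L}{g(4\omega)} .
$$

*Proof.* Let $\alpha_1,\dots,\alpha_\rho$ be a basis of $\Gamma$. The collision graph has $\rho$ components. Component $i$ consists of $\rho$ directed cycles that share one link and are otherwise disjoint. Its $j$-th cycle has total delay $\alpha_j$, and has length $3$ if $j=i$ and length $2$ otherwise. No component has a nonzero resonance. Applying (10) to each component gives $\frac12\mathbf 1\in\mathcal R(D)$.

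We may assume that $g=g(\omega/2)$ is finite. A circulation attaining the minimum in (1) has delay $\sum_jk_j\alpha_j$, where $k\in\mathbb Z^\rho$ is nonzero and $\|k\|\le\rho g$. After dividing $k$ by the greatest common divisor of its entries, some $k_i$ is odd, and still $|k\cdot\alpha|<\omega/2$.

In component $i$, traverse the $j$-th cycle $k_j$ times, backward if $k_j<0$. This closed walk has delay $k\cdot\alpha$ and odd length at most $(2\rho+1)\rho g\le2Lg$. Lemma 4 gives the lower bound, and (6) gives the upper bound. ∎

### B. Networks with Generic Node Positions

Now let each link $l$ be a pair $(\mathrm s_l,\mathrm r_l)$ of a transmitting and a receiving node. A *placement* $p$ assigns a point $p_i$ to each node $i$, either all in $\mathbb R^2$ or all in $\mathbb R^3$. With unit propagation speed, the delays of the model in [1] are
$$
D(l,l')=|p_{\mathrm s_l}-p_{\mathrm r_l}|-|p_{\mathrm s_{l'}}-p_{\mathrm r_l}|. \tag{11}
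$$
The links and the collision profile stay fixed as $p$ varies.

**Lemma 5.** *A nontrivial real linear combination of the distances $|p_i-p_j|$, $i<j$, vanishes only on a set of placements of measure zero.*

*Proof.* The combination is analytic on the set of placements with distinct points, which is open, connected and of full measure. If it vanishes on a set of positive measure, then it vanishes on this whole set, and by continuity everywhere. At a placement where only $p_i$ and $p_j$ coincide, $|p_i-p_j|$ is the only distance that is not differentiable. Its coefficient must therefore be zero. This holds for every pair. ∎

We use the following theorem of Kleinbock and Margulis [15]. Let $h_1,\dots,h_k$ be real analytic on an open ball, with $1,h_1,\dots,h_k$ linearly independent over $\mathbb R$. Then, for almost every $p$ in the ball and every $\nu>0$, only finitely many nonzero $q\in\mathbb Z^{k+1}$ satisfy $|q_0+\sum_jq_jh_j(p)|<\|q\|^{-k-\nu}$.

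**Theorem 6.** *Fix the links and the collision profile, and let $D$ be given by (11). Outside a set of placements of measure zero, the rate region and the rank $\rho$ of $\Gamma$ do not depend on the placement, and the following statements hold as $\omega\to0$.*

1. *If $\rho\le1$, then $\lambda(\omega)=0$ for all small $\omega$. If $\rho\ge2$, then $\lambda(\omega)\le\omega^{1/(\rho-1)-o(1)}$.*
2. *Suppose that the profile is binary, no two links share a node, and the collision graph is connected and nonbipartite with $c\ge2$. Then $\rho=c$ and $\lambda(\omega)=\omega^{1/(\rho-1)+o(1)}$.*

*Proof.* For each circulation $z$, the function $p\mapsto D\cdot z$ is an integer combination of the distances. These functions form a free abelian group, with a basis $f_1,\dots,f_\rho$. By Lemma 5, the $f_j$ are linearly independent over $\mathbb R$ on every ball, and the numbers $\alpha_j=f_j(p)$ are rationally independent for almost every $p$.

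For such $p$, the group $\Gamma$ has rank $\rho$, and the resonances are exactly the circulations whose function is identically zero. By Theorem 3, all these placements have the same rate region. The case $\rho\le1$ follows from Theorem 2.

Let $\rho\ge2$. Apply [15] to $f_2/f_1,\dots,f_\rho/f_1$ on countably many balls covering the placements with distinct points and $f_1\ne0$. For almost every $p$ and every $\nu>0$, we obtain $C>0$ such that
$$
|k\cdot\alpha|\ge C\|k\|^{-(\rho-1)-\nu}\qquad(0\ne k\in\mathbb Z^\rho). \tag{12}
$$
The coordinates of $D\cdot z$ in the basis $\alpha$ are $O(\|z\|)$. Hence $1/g(w)=O(w^{1/(\rho-1+\nu)})$, and (6) proves statement 1.

Under the hypotheses of statement 2, the distance $|p_{\mathrm s_{l'}}-p_{\mathrm r_l}|$ occurs in (11) only for the arc $(l,l')$. So no nonzero circulation has the zero function. Thus $\rho=c$, we may identify $\mathcal Z$ with $\mathbb Z^\rho$ through the basis $f_j$, and (10) applies.

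By connectivity, each basis circulation comes from a closed walk through one fixed link. Hence every $k\in\mathbb Z^\rho$ comes from a closed walk of length $O(\|k\|)$. The parity of this length is $\sum_az_a\bmod2$ for the corresponding circulation $z$. It is a homomorphism in $k$, and it is nonzero because the graph is not bipartite.

For large $N$, consider the symmetric convex body
$$
K=\big\{x\in\mathbb R^\rho:\ \|x\|\le N,\ |x\cdot\alpha|\le\tfrac12CN^{-(\rho-1)-\nu}\big\}.
$$
Its volume is at least a constant times $N^{-\nu}$. By (12), it contains no nonzero integer point. Minkowski's second theorem therefore gives $\rho$ linearly independent integer vectors in $\sigma K$, where $\sigma=O(N^\nu)$.

These vectors and the integer points of the parallelepiped they span generate $\mathbb Z^\rho$, and they all lie in $\rho\sigma K$. So one of them has odd parity. It gives an odd closed walk of length $O(N^{1+\nu})$ and delay $O(N^{-(\rho-1)})$ in absolute value.

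Take $N$ to be a sufficiently large constant times $\omega^{-1/(\rho-1)}$. By Lemma 4, $\lambda(\omega)$ is at least a constant times $\omega^{(1+\nu)/(\rho-1)}$. Since $\nu>0$ is arbitrary, statement 2 follows. ∎

## V. Rate Regions without a Finite Characterization

Two incommensurable delays act like two independent directions of time. We use this to transfer phenomena known for two-dimensional lattices [9], [10] to binary networks.

### A. Networks Induced by Tile Sets

A *tile set* is a finite set $\mathcal T$ in which each tile has east and west colors from a finite set $\mathcal H$, and north and south colors from a finite set $\mathcal V$. An arrangement of tiles is *valid* if the colors on adjacent sides agree. Let $\mathcal Q_n\subset\mathbb R^{\mathcal T}$ be the set of tile frequency vectors of valid $n\times n$ squares.

Fix rationally independent real numbers $\alpha_1,\alpha_2$, and put $\alpha_0=0$. We define a binary network with five groups of links. The groups $A$, $B$ and $C_0$ are copies of $\mathcal T$, the group $C_1$ is a copy of $\mathcal H$, and $C_2$ is a copy of $\mathcal V$. Put
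$$
(u_0,v_0)=(\mathrm{id},\mathrm{id}),\qquad (u_1,v_1)=(\mathrm{east},\mathrm{west}),\qquad (u_2,v_2)=(\mathrm{north},\mathrm{south}).
$$
The arcs are as follows.

- Any two links in the same group are joined in both directions, with delay $0$.
- There is an arc of delay $0$ from $x\in C_j$ to $a\in A$ whenever $u_j(a)\ne x$.
- There is an arc of delay $\alpha_j$ from $x\in C_j$ to $a\in B$ whenever $v_j(a)\ne x$.

Each group has total rate at most $1$. Let $\mathcal F$ be the set of vectors in the rate region with sum rate $5$, and write $R|_A$ for the restriction of $R$ to $A$.

**Lemma 6.** *The network above has the following properties.*

1. *If $q_n\in\mathcal Q_n$ and $q_n\to q$ along an infinite sequence of values of $n$, then $q=R|_A$ for some $R\in\mathcal F$.*
2. *If $R\in\mathcal F$, then $R|_A\in\operatorname{conv}\mathcal Q_n$ for every $n$.*

*Proof.* Replace $(\alpha_1,\alpha_2)$ by $(1,n)$. This preserves every resonance, so by Theorem 3 the new rate region is contained in the original one.

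Given a valid $n\times n$ square, define a slotted schedule of period $n^2$. In slot $i+nj$, where $0\le i,j<n$, activate the tile of cell $(i,j)$ in $A$, $B$ and $C_0$. Also activate its east color in $C_1$ if $i<n-1$, and its north color in $C_2$ if $j<n-1$. This schedule is collision-free and has sum rate $5-2/n$. Its rates on $A$ are the tile frequencies. Compactness gives the first assertion.

For the second, take collision-free schedules with $R_S\succcurlyeq R-\varepsilon\mathbf 1$. Since the sum rate is at most $5$, we have $R_S\to R$ as $\varepsilon\to0$. Draw $t$ uniformly from $[0,U]$, and consider the $n^2$ times $t+i\alpha_1+j\alpha_2$ with $0\le i,j<n$.

As $U\to\infty$ and then $\varepsilon\to0$, with probability tending to $1$ every group has an active link at all these times. In that event, $C_0$ forces the tiles in $A$ and $B$ to agree, while $C_1$ and $C_2$ force adjacent colors to agree. The tiles in $A$ then form a valid square.

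In the same limit, the expected fraction of these times at which $a\in A$ is active tends to $R(a)$. Since $\operatorname{conv}\mathcal Q_n$ is closed, it contains $R|_A$. ∎

### B. Failure of the Polytope Property

**Theorem 7.** *Let $\alpha_1,\alpha_2$ be rationally independent.*

1. *There is a binary network with $72$ links and delays in $\{0,\alpha_1,\alpha_2\}$ whose rate region is not a polytope.*
2. *No algorithm decides whether a given binary network with delays in $\{0,\alpha_1,\alpha_2\}$ has a rate vector of sum $5$ in its rate region.*
3. *There are a fixed set of links and a fixed binary collision profile for which the delays (11) give a rate region that is not a polytope, for almost every placement.*

*Proof.* *Statement 1.* Take as tiles the tuples $(x,y,d,d',f)\in\{0,1\}^5$ such that
$$
d=1\Rightarrow x=y,\qquad d=0\Rightarrow x+f\le1 .
$$
Their colors are
$$
\mathrm{west}=(y,d',f),\quad \mathrm{east}=\big(y,d,(1-d)(x+f)\big),\quad \mathrm{south}=(x,d),\quad \mathrm{north}=(x,d').
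$$
There are $20$ tiles, with $\mathcal H=\{0,1\}^3$ and $\mathcal V=\{0,1\}^2$. The network has $3\cdot20+8+4=72$ links.

In a valid square, $x$ is constant on columns and $y$ is constant on rows. Also $d(i+1,j+1)=d'(i+1,j)=d(i,j)$, so $d$ is constant on diagonals. Call a column, row or diagonal *marked* if its bit is $1$. The following two properties hold.

(a) At a cell of a marked diagonal, the column is marked if and only if the row is marked.

(b) If columns $i<i'$ are marked, then in every row some cell in columns $i,\dots,i'$ has $d=1$.

Property (a) is the first tile condition. If (b) failed in some row, then $f$ would equal $1$ in columns $i+1,\dots,i'$ of that row, and the second tile condition would fail in column $i'$.

Suppose a valid $n\times n$ square has $v$ marked columns and $h$ marked rows. We claim that $h\ge v-1$. Assume $v\ge2$, and let $i<i'$ be two marked columns at minimum distance. By (b) in row $i$, the diagonal of cells $(j+s,j)$ is marked for some $0\le s\le i'-i$. This diagonal meets every column with index at least $s$. By minimality, at most one marked column has index less than $s$. Property (a) now proves the claim.

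Let $X$ be the total frequency of the tiles with $x=1$, and $Y$ that of the tiles with $x=y=1$. These are linear functions of the frequency vector. For the square above,
$$
X=v/n,\qquad Y=vh/n^2\ge X^2-1/n .
$$
The last inequality defines a convex set. By Lemma 6, the image of $\mathcal F$ under $(X,Y)$ therefore lies in $\{Y\ge X^2\}$.

For each $k\ge1$, mark the columns with $k\mid i$, the rows with $k\mid j$, and the diagonals with $k\mid i-j$. Define $d'$ and $f$ by the matching rules. This is a valid periodic tiling, because each horizontal run of $k-1$ cells with $d=0$ meets at most one marked column. By Lemma 6, the image of $\mathcal F$ contains $(1/k,1/k^2)$.

Each of these points is an extreme point of $\{Y\ge X^2\}$, so the image of $\mathcal F$ has infinitely many extreme points. If the rate region were a polytope, then $\mathcal F$ would be a face of it and its image would be a polygon. This is a contradiction.

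*Statement 2.* For an arbitrary tile set, Lemma 6 shows that $\mathcal F\neq\emptyset$ if and only if valid squares of all sizes exist. By compactness, this holds if and only if the plane has a valid tiling. That property is undecidable by Berger's theorem [16].

*Statement 3.* Use the profile of statement 1. Let the links of $A$ share a transmitter at a point $s_A$, and those of $B$ share a transmitter at $s_B$. Let the links of $C_j$ share a receiver at $r_j$. The other endpoint of every link is a node used by no other link. Put $\beta_j=|s_A-r_j|-|s_B-r_j|$.

Apply to (11) the vertex assignment
$$
b_l=0\ \ (l\in A),\qquad b_l=\beta_0\ \ (l\in B),\qquad b_l=|s_A-r_j|-|p_{\mathrm s_l}-r_j|\ \ (l\in C_j).
$$
The arcs inside the groups, and those from $C_j$ to $A$, then have delay $0$. The arcs from $C_j$ to $B$ have delay $\beta_j-\beta_0$. By Lemma 5, the numbers $\beta_1-\beta_0$ and $\beta_2-\beta_0$ are rationally independent for almost every placement. Statement 1 now applies. ∎

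Theorems 2 and 7 determine exactly how far the polytope property of [1] extends in terms of the delay group. For a subgroup $\Gamma_0\subset\mathbb R$, all networks with delay group contained in $\Gamma_0$ have polytopes as rate regions if and only if every two elements of $\Gamma_0$ are rationally dependent.

## VI. Concluding Remarks

Scheduling graphs describe the rate region for arbitrary real delays. One graph suffices when the cycle delays are commensurable. In general a sequence of graphs is needed, and the function $g$ controls the error. Three questions remain open.

1. *Dependence on the number of links.* The bounds in Theorem 5 have prefactors of order $1/L$ and $L$. We do not know the best possible dependence on $L$ in (6).
2. *Geometric collision profiles.* The profile in Theorem 7 is chosen by design and is not derived from a path-loss law. It is open whether a profile derived from such a law can give a region that is not a polytope.
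3. *Computation.* The graphs in Theorem 4 have size bounded independently of the delays, but the bound grows rapidly with the cycle rank. Practical use would require further reductions, such as the dominance method of [1].
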